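# Undecidability of the Gain over Random Spreading in MIMO DS-CDMA Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest spectral efficiency attainable by choosing the spreading sequences of a flat-fading MIMO DS-CDMA channel in white noise. The setting is the many-user limit with finitely many user groups, one sequence per user, Gaussian modulation, and joint decoding. The optimum exceeds the single-letter formula for random spreading by at most one nat per receive antenna. We prove that no algorithm improves on this guarantee when the numbers of transmit and receive antennas are unrestricted. At every rational load per antenna and signal-to-noise ratio, and for every small $\varepsilon>0$, no algorithm distinguishes two kinds of channels. On the first, some sequences meet the Welch bound at every antenna. On the second, no sequences of any length beat random ones by more than $\varepsilon$ per antenna. Hence the optimum can be estimated within $\alpha$ nats per antenna if and only if $\alpha\ge1/2$. Even with two receive antennas and single-antenna users, it cannot be computed to arbitrary precision. The negative results use the theorem MIP\*=RE.

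## I. Introduction

A code-division multiple-access (CDMA) system can draw its spreading sequences at random or fit them to the channel. With one receive antenna, the difference is known exactly. Rupf and Massey [2] and Viswanath and Anantharam [3] found the optimal sequences, Ulukus and Yates [4] proposed an iterative construction, and Verdú and Shamai [5] evaluated random spreading.

With several antennas, the two problems have fared differently. For random spreading, linear detectors were analyzed in [6], [7]. Takeuchi, Tanaka, and Yano [1] used the replica method to treat general detectors in multiple-input multiple-output direct-sequence CDMA (MIMO DS-CDMA). Their formulas involve a single matrix whose size is the number of receive antennas. For optimized spreading there are iterative methods [8], but no comparable formula.

The motivation in [1] is that statistical orthogonality balances performance against complexity better than strict orthogonality does. This raises a quantitative question: how much does random spreading lose on a given channel?

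We show that the formula of [1] is, in the worst case, the best answer that an algorithm can give. For Gaussian modulation and one sequence per user, the loss lies between zero and one nat per receive antenna. When the numbers of antennas are unrestricted, no algorithm distinguishes a loss near zero from a loss near one. A second construction shows that two receive antennas already make the exact loss uncomputable.

The source of undecidability is MIP\*=RE [9], in the graph-coloring form due to Harris [10]. Our main construction uses the partition systems that Feige [13] introduced for maximum coverage. For classical concave coverage problems, these lead to hardness thresholds governed by the Poisson law [14]. Here the objects being chosen are noncommuting matrices of unbounded size, and the threshold is governed by the Marchenko–Pastur law.

Undecidability with a constant gap is known for entangled constraint satisfaction [15]. Nonlocal games have been embedded in discrete multiple-access channels [16], and the preprint [17] reports uncomputability of Gaussian network capacity. Our results concern a Gaussian multiple-access channel whose rate for given sequences is a log-determinant, and they identify the exact accuracy that is computable.

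Section II defines the model, and Section III states the results. Section IV gives numerical values, Section V discusses the scope of the results, and Section VI concludes. The main proofs are in the appendices.

Throughout, $A^*$ is the conjugate transpose and $\otimes$ is the Kronecker product. We write $\mathrm{Tr}$ for the trace, $\mathrm{tr}$ for the trace divided by the dimension, and $\preceq$ for the positive semidefinite order. The matrix $\min(A,t)$ is obtained by lowering to $t$ all eigenvalues of $A$ that exceed $t$. Information is measured in nats.

## II. Model

### A. MIMO DS-CDMA Channel

The receiver has $N$ antennas, and the spreading factor is $L$. The users form $P$ groups. Group $p$ contains $\beta_pL$ users, each with $M_p$ transmit antennas and the same $N\times M_p$ channel matrix $H_p$. Powers are absorbed into $H_p$. We call $L$ *admissible* if every $\beta_pL$ is an integer.

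We use the time spreading (TS) scheme of [1]. User $k$, in group $p(k)$, applies one unit vector $s_k\in\mathbb C^L$ to all its antennas. The received vector is

$$
y=\sum_k(s_k\otimes H_{p(k)})x_k+n,\qquad n\sim\mathcal{CN}(0,N_0I).
\tag{1}
$$

For single-antenna users, this coincides with the space-time spreading scheme of [1].

Put $\gamma=1/N_0$ and $Q_p=H_pH_p^*$. A channel is *rational* if $\gamma$, the $\beta_p$, and the real and imaginary parts of the $Q_p$ are rational. These numbers are the input to an algorithm. All channels below are rational.

### B. Receiver Structure

The receiver knows the channel and the sequences. Unless stated otherwise, the symbols are independent $\mathcal{CN}(0,1)$ variables and decoding is joint. The spectral efficiency per chip is then

$$
\mathcal C=\frac1L\ln\det(I+\gamma\Sigma),\qquad
\Sigma=\sum_pX_p\otimes Q_p,\qquad
X_p=\sum_{k:\,p(k)=p}s_ks_k^*.
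\tag{2}
$$

Every choice of sequences satisfies

$$
X_p\succeq0,\qquad \mathrm{tr}\,X_p=\beta_p,\qquad \operatorname{rank}X_p\le\beta_pL.
\tag{3}
$$

Let $\mathcal C_L$ be the maximum of (2) over all sequences. Direct sums show that $L\mathcal C_L$ is superadditive. Therefore, along admissible $L$,

$$
\mathcal C_{\rm opt}:=\sup_L\mathcal C_L=\lim_{L\to\infty}\mathcal C_L.
$$

## III. Main Results

Proposition 1 bounds the gain over random spreading. Proposition 2 shows that no algorithm improves this bound in the worst case. Proposition 3 treats two receive antennas.

**Definition 1.** Let

$$
\mathcal C_{\rm rand}=\min_{J\succ0}\Big\{\sum_p\beta_p\ln\det(I+\gamma H_p^*JH_p)+\mathrm{Tr}\,J-\ln\det J-N\Big\},
\tag{4}
$$

where $J$ is $N\times N$. With $W=N_0J^{-1}$, this is the TS formula in Proposition 1 of [1] for Gaussian modulation.

**Definition 2.** A channel is *$\beta$-regular* if every $H_p$ is an $N\times N$ diagonal matrix with entries in $\{0,1\}$ and $\sum_p\beta_pH_p=\beta I$. Define

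$$
c_{\rm R}=\min_{j>0}\{\beta\ln(1+\gamma j)+j-1-\ln j\},\qquad
c_{\rm W}=\begin{cases}\beta\ln(1+\gamma),&\beta\le1,\\ \ln(1+\beta\gamma),&\beta\ge1.\end{cases}
$$

In a $\beta$-regular channel, each receive antenna observes a separate single-antenna CDMA channel with $\beta L$ users of equal power. Random spreading gives the Verdú–Shamai value $\mathcal C_{\rm rand}=Nc_{\rm R}$. Jensen's inequality gives $\mathcal C_{\rm opt}\le Nc_{\rm W}$.

We call the channel *perfect* if $\mathcal C_L=Nc_{\rm W}$ for some $L$. Equivalently, the sequences heard at every antenna can be made to meet the Welch bound simultaneously. They are then orthonormal if $\beta\le1$ and form a tight frame if $\beta\ge1$.

**Proposition 1.** For every channel, $\mathcal C_{\rm rand}$ is computable to any precision. It is the limit of the expectation of (2) for independent, uniformly distributed sequences. Moreover,

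$$
\mathcal C_{\rm rand}\le\mathcal C_{\rm opt}\le
\mathcal C_{\rm rand}+N-\mathrm{Tr}\Big(I+\gamma\sum_p\beta_pQ_p\Big)^{-1}.
\tag{5}
$$

The proof, in Appendix A, uses standard resolvent arguments. Our main result is the following converse.

**Proposition 2.** Fix rational $\beta,\gamma>0$ and $0<\varepsilon<c_{\rm W}-c_{\rm R}$. No algorithm, given a $\beta$-regular channel with an arbitrary number of antennas, does both of the following:

1. It accepts whenever the channel is perfect.
2. It rejects whenever $\mathcal C_{\rm opt}\le\mathcal C_{\rm rand}+\varepsilon N$.

This holds even if the algorithm is allowed to run forever on all other channels.

Proposition 2 is proved in Appendix B. It has three consequences.

**Corollary 1.** An algorithm that estimates $\mathcal C_{\rm opt}/N$ within $\alpha$ nats on every rational channel exists if and only if $\alpha\ge1/2$.

*Proof.* The interval in (5) is shorter than $N$ by a computable positive amount. A sufficiently accurate approximation to its midpoint therefore achieves $\alpha=1/2$.

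Conversely, take $\beta=1$. Substituting $j=\gamma^{-1/2}$ gives $c_{\rm W}-c_{\rm R}\ge1-2\gamma^{-1/2}$. If $\alpha<1/2$, choose $\gamma$ and $\varepsilon$ with $c_{\rm W}-c_{\rm R}-\varepsilon>2\alpha$. An estimate within $\alpha$ would contradict Proposition 2. ∎

**Corollary 2.** Fix $\beta,\gamma,\varepsilon$ as in Proposition 2. For every computable function $f$ from channels to integers, there is a perfect $\beta$-regular channel $\mathcal H$ such that

$$
\mathcal C_L\le\mathcal C_{\rm rand}+\varepsilon N
\quad\text{for every admissible }L\le f(\mathcal H).
$$

*Proof.* Each $\mathcal C_L$ is computable, being the maximum of an explicit Lipschitz function on a product of spheres. If the assertion failed, approximating these values for $L\le f(\mathcal H)$ would contradict Proposition 2 with $\varepsilon/2$. ∎

The next corollary covers other modulations and separate decoding. For a symbol distribution $\mu$ with mean zero and variance one, let $I_\mu(\gamma)$ be the mutual information of the scalar Gaussian channel with signal-to-noise ratio (SNR) $\gamma$.

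**Corollary 3.** Let the symbols be independent with law $\mu$. Suppose that $\beta\le1$ and $\Delta:=\beta I_\mu(\gamma)-c_{\rm R}>0$. Consider joint decoding, or separate decoding behind the minimum mean-squared error (MMSE) or linear MMSE detector. In each case, no algorithm estimates the optimized spectral efficiency per antenna of all $\beta$-regular channels within a constant smaller than $\Delta/2$.

*Proof.* A perfect channel admits sequences for which every stream is free of interference. All three receivers then attain $\beta I_\mu(\gamma)$ per antenna. For the MMSE detector, this holds because the posteriors form an exponential family and are determined by their means.

On every channel, each of the three efficiencies is at most (2). Apply Proposition 2 with sufficiently small $\varepsilon$. ∎

The hypothesis holds at low SNR for every proper finite constellation, including QPSK. Indeed, $I_\mu(\gamma)=\gamma-\gamma^2/2+o(\gamma^2)$ [18], whereas $c_{\rm R}=\beta\gamma-\beta(1+\beta)\gamma^2/2+O(\gamma^3)$.

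The channels above have many antennas. For exact evaluation, two suffice.

**Proposition 3.** Fix a rational $\gamma>0$. Consider channels with $N=2$, $M_p=1$, total load at most $4$, and $\mathrm{Tr}\,Q_p\le2$. No algorithm, given such a channel and a positive rational tolerance, computes $\mathcal C_{\rm opt}$ within that tolerance.

The proof is in Appendix C. Thus the solution for one receive antenna [3] has no effectively evaluable many-user counterpart for two.

## IV. Numerical Results

For $\beta=1$, the minimizer in Definition 2 solves $\gamma j^2+j=1$, and $c_{\rm R}=j-1-2\ln j$. The two values in Proposition 2 are as follows, in nats per chip and antenna.

| SNR | Random spreading, $c_{\rm R}$ | Welch bound, $c_{\rm W}$ | Difference |
|---|---:|---:|---:|
| 0 dB | 0.580 | 0.693 | 0.113 |
| 10 dB | 1.888 | 2.398 | 0.510 |
| 20 dB | 3.800 | 4.615 | 0.815 |
| 30 dB | 5.971 | 6.909 | 0.938 |

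At 10 dB, no algorithm distinguishes channels on which sequence design gains 27% from channels on which it gains at most 0.1%.

## V. Discussion

Proposition 2 also applies to single-antenna CDMA with correlated user activity. Regard the antenna index as a uniformly random state that selects the active users and is known only to the receiver. Then $\mathcal C/N$ is the ergodic spectral efficiency for fixed sequences. It is undecidable whether knowledge of the activity statistics lets a designer reach the Welch bound or yields almost no gain.

The negative results are worst-case statements over channel descriptions. They make no assertion about a particular fading law, such as independent Rayleigh fading.

The sharp threshold uses multi-antenna users and Gaussian modulation. For single-antenna users, we prove uncomputability but no sharp threshold. For other modulations, Corollary 3 gives a constant gap, but does not identify its lower endpoint with the non-Gaussian replica formula of [1].

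## VI. Conclusion

For Gaussian modulation and time spreading, the random-spreading formula places the optimal spectral efficiency in an interval of one nat per receive antenna. Over arbitrary antenna arrays, no algorithm guarantees an interval of any smaller constant width. Perfect sequences may exist even though the length needed for any fixed gain exceeds every computable bound. Exact evaluation is already impossible with two receive antennas.

## Appendix A. Proof of Proposition 1

Absorb $\sqrt\gamma$ into $H_p$, so that $\gamma=1$. For $0\le t\le1$, let $\Phi_t(J)$ be the expression in (4) with $\beta_p$ replaced by $t\beta_p$. It diverges at infinity and at the boundary of the positive definite cone, so it has a minimizer.

Two distinct positive definite matrices lie on a curve $J(u)=Be^{u\Lambda}B^*$, with $B$ invertible and $\Lambda\ne0$ real diagonal. By the Cauchy–Binet formula, $\det(I+H_p^*J(u)H_p)$ is a nonnegative combination of exponentials. Its logarithm is therefore convex. Also, $\mathrm{Tr}\,J(u)$ is strictly convex and $\ln\det J(u)$ is affine. Hence $\Phi_t$ has a unique stationary point $J_t$, characterized by

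$$
J_t^{-1}=I+t\sum_p\beta_pH_p(I+H_p^*J_tH_p)^{-1}H_p^*.
\tag{6}
$$

In particular,

$$
\Big(I+\sum_p\beta_pQ_p\Big)^{-1}\preceq J_t\preceq I.
\tag{7}
$$

Minimization over this compact set computes (4) to any precision. The envelope theorem gives

$$
\mathcal C_{\rm rand}=\int_0^1\sum_p\beta_p\ln\det(I+H_p^*J_tH_p)\,dt.
\tag{8}
$$

Choose independent uniform sequences, and activate each user independently with probability $t$. Let $R=(I+\Sigma)^{-1}$, and let $R_k$ be this resolvent without user $k$. Let $\hat J$ be $1/L$ times the partial trace of $R$ over $\mathbb C^L$.

Changing one user changes $R$ by a matrix of rank at most $2N$ and norm at most one. It thus changes $\hat J$ by $O(1/L)$, and the Efron–Stein inequality gives $\hat J-\mathrm E\hat J\to0$ in mean square. A quadratic form in $s_k$ whose matrix has bounded norm has variance $O(1/L)$. Consequently,

$$
(s_k^*\otimes I)R_k(s_k\otimes I)-\mathrm E\hat J\to0
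$$

in mean square.

Put $A_k=s_k\otimes H_{p(k)}$. For an active user, $RA_k=R_kA_k(I+A_k^*R_kA_k)^{-1}$. Take the expected normalized partial trace of $I=R+R\Sigma$. Every limit point $J$ of $\mathrm E\hat J$ then satisfies

$$
I=J+t\sum_p\beta_pJH_p(I+H_p^*JH_p)^{-1}H_p^*.
$$

Thus $J$ is invertible, and $J=J_t$ by (6).

The derivative in $t$ of the expected spectral efficiency is $L^{-1}\sum_k\mathrm E\ln\det(I+A_k^*R_kA_k)$. It converges boundedly to the integrand in (8). This proves the random-spreading limit and the lower bound in (5).

For arbitrary sequences and $0\prec J\preceq I$, Fischer's determinant inequality gives

$$
\mathcal C\le\frac1L\ln\det(I_L\otimes J^{-1}+\Sigma)
\le-\ln\det J+\sum_p\beta_p\ln\det(I+H_p^*JH_p).
$$

At $J=J_1$, the last expression equals $\mathcal C_{\rm rand}+N-\mathrm{Tr}\,J_1$. Equation (7) completes the proof. ∎

## Appendix B. Proof of Proposition 2

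### A. Results Used

A *matrix coloring* of a graph assigns to each vertex $x$ three orthogonal projections $P^x_1,P^x_2,P^x_3$ summing to $I$. All act on one finite-dimensional space, and $P^x_aP^y_a=0$ for every edge $xy$ and color $a$.

A graph is *approximately colorable* if, for every $\delta>0$, there are such projections with the edge condition relaxed to $\mathrm{tr}(P^x_aP^y_a)\le\delta$.

In the *coloring game*, two players receive vertices and answer with colors. They must agree on equal vertices and differ on adjacent ones. The *entangled value* of a game is the supremum of its winning probability over finite-dimensional quantum strategies. We use four known results.

- **(F1)** A graph is approximately colorable if and only if its coloring game has entangled value one [11, Theorem 3.6].
- **(F2)** From a Turing machine one can compute a graph that has a matrix coloring if the machine halts, and is not approximately colorable otherwise. This combines the synchronous games of [9] with [10, Proposition 2.3 and Theorems 4.5–4.6].
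- **(F3)** In a matrix coloring, projections at adjacent vertices commute [10, Proposition 3.5].
- **(F4)** Consider a two-player game in which, for each question pair, one player's answer determines the only accepted answer of the other. If its entangled value is below one, the entangled value of its $n$-fold parallel repetition tends to zero [12].

We may assume that the graph $G$ in (F2) has an edge and no isolated vertices. By taking the direct sum over all color permutations, we may also assume that a matrix coloring satisfies

$$
\mathrm{tr}\,P^x_a=\tfrac13,\qquad
\mathrm{tr}(P^x_aP^y_b)=\tfrac16
\quad(xy\text{ an edge},\ a\ne b).
\tag{9}
$$

Consider the following game. The referee chooses a uniform edge and a uniform endpoint of it. The first player receives the edge and gives distinct colors to its ends. The second receives the endpoint and colors it. They win if they agree on that endpoint.

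In the $n$-fold repetition, denote the questions by $v,w$ and the answers by $a,b$. There are $6^n$ answers $a$ and $3^n$ answers $b$. The winning condition is $\pi_{vw}(a)=b$, where $\pi_{vw}$ is $2^n$-to-one. Let $\omega_n$ be the entangled value.

**Lemma 1.** If $G$ is not approximately colorable, then $\omega_n\to0$.

*Proof.* By (F4), it suffices to show $\omega_1<1$. Suppose that projective strategies with shared states $\psi$ win with probability tending to one. Let $A^{e,x}_a$ be the first player's projection for giving color $a$ to endpoint $x$ of $e$. Let $B^x_a$ be the second player's projection. Then

$$
\|(A^{e,x}_a-B^x_a)\psi\|\to0.
$$

Fix an edge $e(x)$ at each vertex, and use $A^{e(x),x}$ and $B^y$ in the coloring game. Answers on equal vertices agree with probability tending to one. For an edge $e=xy$, operators of different players commute, so

$$
A^{e(x),x}_aB^y_a\psi
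=A^{e,x}_aB^y_a\psi+o(1)
=A^{e,x}_aA^{e,y}_a\psi+o(1)=o(1).
$$

The coloring game therefore has value one, contrary to (F1). ∎

### B. A Bound for Independent Matrices

The next lemma is where the random-spreading formula enters. Its proof replaces one summand at a time, as in Lindeberg's method.

**Lemma 2.** Let $Z_b$ be finitely many independent random positive semidefinite $L\times L$ matrices. Suppose that $\operatorname{rank}Z_b\le\rho_bL$ and $\mathrm{tr}\,Z_b\le\rho_b$, where $\sum_b\rho_b=\beta$. With $\bar Z_b=\mathrm EZ_b$,

$$
\mathrm E\,\mathrm{tr}\ln\Big(I+\gamma\sum_bZ_b\Big)
\le c_{\rm R}+\frac{\gamma^2}{2}\sum_b\mathrm{tr}\,\bar Z_b^2.
\tag{10}
$$

*Proof.* Fix $j>0$. Put $\sigma=\gamma/(1+\gamma j)$ and $\kappa=\ln(1+\gamma j)-\sigma j\ge0$. Concavity gives $\ln(1+\gamma u)\le\kappa+\sigma u$ for $u\ge0$.

Let $A\succeq0$ and $R=(I+A)^{-1}$. Apply this inequality to the nonzero eigenvalues of $R^{1/2}Z_bR^{1/2}$ to obtain

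$$
\mathrm{tr}\ln(I+A+\gamma Z_b)-\mathrm{tr}\ln(I+A)
\le\rho_b\kappa+\sigma\,\mathrm{tr}(RZ_b).
$$

Since $\ln(1+u)\ge u-u^2/2$, $R\preceq I$, and $\sigma\le\gamma$, we also have

$$
\mathrm{tr}\ln(I+A+\sigma\bar Z_b)-\mathrm{tr}\ln(I+A)
\ge\sigma\,\mathrm{tr}(R\bar Z_b)-\frac{\gamma^2}{2}\mathrm{tr}\,\bar Z_b^2.
$$

Replace each $\gamma Z_b$ in turn by $\sigma\bar Z_b$. At each step, the sum $A$ of the other terms is independent of $Z_b$. The terms containing $R$ thus cancel in expectation. The left side of (10) is at most

$$
\beta\kappa+\mathrm{tr}\ln\Big(I+\sigma\sum_b\bar Z_b\Big)
+\frac{\gamma^2}{2}\sum_b\mathrm{tr}\,\bar Z_b^2.
$$

The middle term is at most $\ln(1+\sigma\beta)\le j(1+\sigma\beta)-1-\ln j$. Hence the first two terms sum to at most $\beta\ln(1+\gamma j)+j-1-\ln j$. Minimize over $j$. ∎

### C. Construction of the Channel

Fix an integer $d\ge2$ such that

$$
\beta\sqrt{2\gamma}\,d^{-1/4}+\tfrac12\gamma^2\beta d^{-1/2}\le\varepsilon/2.
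\tag{11}
$$

The channel $\mathcal H(G,n)$ has one group of load $\beta6^{-n}$ for each question–answer pair $(v,a)$ of the first player. Its antennas are described by the following experiment.

1. Draw the second player's question $w$.
2. Draw $v_1,\ldots,v_d$ independently from the law of the first player's question given $w$.
3. For each possible answer $b$ of the second player, draw $z_b$ uniformly and independently from $\{1,\ldots,d\}$.

An antenna with this outcome hears precisely the groups

$$
\bigcup_b\{(v_{z_b},a):\pi_{v_{z_b}w}(a)=b\}.
\tag{12}
$$

All outcome probabilities are rational. Include a number of antennas of each outcome proportional to its probability. The diagonal of $H_{v,a}$ indicates which antennas hear $(v,a)$.

The union in (12) is disjoint and contains $3^n2^n$ groups. Thus $\mathcal H(G,n)$ is $\beta$-regular, and it is computable from $G$ and $n$.

For any sequences, put $X_{v,w,b}=\sum_{a:\pi_{vw}(a)=b}X_{v,a}$. Then

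$$
\frac{\mathcal C}{N}=\mathrm E\,\mathrm{tr}\ln(I+\gamma S),\qquad
S=\sum_bX_{v_{z_b},w,b},
\tag{13}
$$

where the expectation is over the experiment.

### D. The Colorable Case

Take a matrix coloring satisfying (9). By (F3), the products $P^x_aP^y_b$ on an edge are projections. Their $n$-fold tensor products give projections $P_{v,a}$ of normalized trace $6^{-n}$. Tensor products of the vertex projections give $B_{w,b}$, with

$$
\sum_{a:\pi_{vw}(a)=b}P_{v,a}=B_{w,b},\qquad \sum_bB_{w,b}=I.
$$

Tensor with an identity matrix when necessary to make all user counts integral.

If $\beta\ge1$, give group $(v,a)$ a unit-norm tight frame for the range of $P_{v,a}$. Such a frame is obtained from rows of a Fourier matrix. Then $X_{v,a}=\beta P_{v,a}$, and $S=\beta I$ at every antenna.

If $\beta<1$, take a projection $P_0$ with $\mathrm{tr}\,P_0=\beta$. Give the group an orthonormal basis for the range of $P_{v,a}\otimes P_0$. Then $S=I\otimes P_0$.

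In both cases, $\mathcal H(G,n)$ is perfect for every $n$.

### E. A Bound for All Sequences

Take any graph, any admissible $L$, and any sequences. We truncate twice before applying Lemma 2.

First, let $\Pi_v$ be the spectral projection of $\sum_aX_{v,a}$ for $[0,d^2]$. This sum has normalized trace $\beta$, so $\mathrm{tr}(I-\Pi_v)\le\beta/d^2$. Set $X'_{v,a}=\Pi_vX_{v,a}\Pi_v$, and define $X'_{v,w,b}$ and $S'$ accordingly.

Second, set

$$
Z_{i,b}=\min(X'_{v_i,w,b},\sqrt d),\qquad S''=\sum_bZ_{z_b,b}.
$$

Since $\mathrm{tr}\,S'\le\beta$, the rank of $S'-S''$ is at most $\beta L/\sqrt d$. The quadratic forms of $S$ and $S''$ agree on

$$
\mathcal U=\ker(S'-S'')\cap\bigcap_i\operatorname{range}\Pi_{v_i}.
$$

The codimension $\theta L$ of this subspace satisfies $\theta\le2\beta/\sqrt d$.

Apply Fischer's inequality to $I+\gamma S$ on $\mathcal U\oplus\mathcal U^\perp$. The determinant on $\mathcal U$ is at most $\det(I+\gamma S'')$. By Jensen's inequality and $\ln(1+u)\le\sqrt u$, the logarithm of the other determinant is at most $\theta L\ln(1+\gamma\beta/\theta)\le L\sqrt{\gamma\beta\theta}$. Therefore

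$$
\mathrm{tr}\ln(I+\gamma S)\le\mathrm{tr}\ln(I+\gamma S'')
+\beta\sqrt{2\gamma}\,d^{-1/4}.
\tag{14}
$$

Condition on $w,v_1,\ldots,v_d$. The matrices $Z_{z_b,b}$ are independent and satisfy Lemma 2 with $\rho_b=\beta3^{-n}$. Their means are $\bar Z_b=d^{-1}\sum_iZ_{i,b}$.

Expand $\bar Z_b^2$. Use $Z_{i,b}\preceq\sqrt d\,I$ for equal indices, and $Z_{i,b}\preceq X'_{v_i,w,b}$ for distinct indices. This gives

$$
\mathrm E\sum_b\mathrm{tr}\,\bar Z_b^2
\le\frac{\beta}{\sqrt d}
+\mathrm E\sum_b\mathrm{tr}(X'_{v_1,w,b}X'_{v_2,w,b}).
\tag{15}
$$

To bound the last term, let the players share a maximally entangled state of local dimension $L$. On question $v$, the first uses the positive operators $d^{-2}X'_{v,a}$. On question $w$, the second uses the transposes of $d^{-2}\mathrm E[X'_{v,w,b}\mid w]$.

Each family sums to at most $I$. Add the remainder to any one outcome to obtain a measurement. This strategy wins with probability at least $d^{-4}$ times the last term of (15). That term is consequently at most $d^4\omega_n$.

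Combining (10), (11), and (13)–(15), and taking the supremum over sequences and $L$, we obtain

$$
\frac{\mathcal C_{\rm opt}}N\le c_{\rm R}+\frac\varepsilon2+\frac{\gamma^2d^4}{2}\omega_n.
\tag{16}
$$

### F. Completion of the Proof

Suppose that an algorithm as in Proposition 2 exists. Given a Turing machine, compute $G$ from (F2). Run the algorithm on all channels $\mathcal H(G,n)$, interleaving the computations.

If the machine halts, every one of these channels is perfect, so none is rejected. If it does not halt, Lemma 1 and (16) show that some channel is rejected. Non-halting would thus be recursively enumerable, which is impossible. ∎

## Appendix C. Proof of Proposition 3

With two receive antennas, $\Sigma=I$ amounts to only four Hermitian matrix equations. We encode all constraints of a coloring in these four equations, up to a controlled error.

### A. Construction of the Channel

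Given $G$, introduce variables $(x,a)$ and $(e,a)$ for every vertex $x$, edge $e$, and color $a$. Form the triples

$$
\{(x,1),(x,2),(x,3)\},\qquad
\{(x,a),(y,a),(e,a)\}\quad(e=xy).
$$

Number the triples $c=1,\ldots,r$ and the variables $v=1,\ldots,m$, where $m\le3r$. A matrix coloring satisfying (9) gives projections $P_v$ with $\mathrm{tr}\,P_v=1/3$ and $\sum_{v\in c}P_v=I$.

Let $j=(c,v)$ range over the $3r$ incidences $v\in c$. Put $\theta=1/(3r)$, $d_c=2c$, and $\lambda_l=2l+1$ for $1\le l\le r$. As in the rank-one inverse eigenvalue problem [19], define $w_c$ by

$$
\frac{\prod_l(t-\lambda_l)}{\prod_c(t-d_c)}=1-\sum_c\frac{w_c}{t-d_c}.
$$

The $w_c$ are rational and, by interlacing, positive. They satisfy

$$
\sum_cw_c=r,\qquad \sum_c\frac{w_c}{\lambda_l-d_c}=1.
\tag{17}
$$

Let $W_v=\sum_{c\ni v}w_c$, and let $c(v)$ be the first triple containing $v$. For rational $0<\delta\le1$ and $0<\eta\le10^{-5}r^{-4}$, define

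$$
y_{cv}=v+\delta W_v\mathbf1\{c=c(v)\},\qquad a_{cv}=v+(1+\delta)w_c,
$$

$$
b_l=\frac{1+\delta+\delta^2+\frac13\sum_cw_c(\lambda_l-d_c)^{-2}\sum_{v\in c}v}
{\sum_cw_c(\lambda_l-d_c)^{-2}}.
$$

By (17) and the Cauchy–Schwarz inequality, the denominator is at least $1/r$. Thus $0\le a_j,b_l\le6r$.

The channel has the following groups. Each $H_p$ is the listed vector multiplied by the square root of the power.

| Group | Load | Power | Vector |
|---|---|---|---|
| $E_j$, $j=(c,v)$ | $\theta$ | $1-\eta a_j$ | $(1,\ \eta(d_c+\mathrm iv))^T$ |
| $U_l$ | $1/r$ | $1-\eta b_l$ | $(-\eta\lambda_l,\ 1)^T$ |
| $F$ | $1/r$ | $\eta r$ | $(1,\ 1+\mathrm i\delta)^T$ |
| $Y_j$ | $\theta$ | $\eta y_j$ | $(1,\ -\mathrm i)^T$ |

The total load is $3+1/r$, and every $\mathrm{Tr}\,Q_p$ is at most two.

Put $g(u)=u-\ln(1+u)$ and $\gamma'=\gamma/(1+\gamma)$. For all sequences,

$$
\mathcal C=\mathcal C_0-\frac1L\mathrm{Tr}\,g(\gamma'(\Sigma-I)),
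\tag{18}
$$

where $\mathcal C_0=2\ln(1+\gamma)+\gamma'(\sum_p\beta_p\mathrm{Tr}\,Q_p-2)$ is computable. We prove two assertions.

- **(A)** If $G$ has a matrix coloring, then $\mathcal C_{\rm opt}\ge\mathcal C_0-\eta^3$ for all allowed $\delta,\eta$.
- **(B)** If this inequality holds for all allowed $\delta,\eta$, then $G$ is approximately colorable.

These imply the proposition. An algorithm for $\mathcal C_{\rm opt}$ would let us search over $\delta$, $\eta$, and the tolerance for a strict violation. By (F2), the search would succeed exactly when the machine does not halt.

### B. Proof of (A)

Let the $P_v$ act on $\mathbb C^n$, and take $L=rn$. Let $e_c$ be the standard basis of $\mathbb C^r$, and put $u=(\sqrt{w_c})_c$. Define

$$
E_{cv}=e_ce_c^*\otimes P_v,\qquad F=uu^*\otimes I,
$$

$$
G_v=\sum_{c\ni v}E_{cv},\qquad
D=\sum_{c,v}d_cE_{cv},\qquad D'=\sum_vvG_v,\qquad Y=D'+\delta F.
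\tag{19}
$$

By (17), $D+F$ has eigenvalues $\lambda_l$ with projections $U_l=\phi_l\phi_l^*\otimes I$. Here $\phi_l$ is the normalization of $(\sqrt{w_c}/(\lambda_l-d_c))_c$.

Set $Z_1=F+Y$, $Z_2=(1+\delta^2)F+Y$, and $T_i=(I-\eta Z_i)^{1/2}$. Both $Z_i$ have norm at most $6r$. Choose the sequences as follows.

- **Group $F$.** Use an orthonormal basis of the range of $F$.
- **Group $E_j$.** We have $E_jZ_1E_j=a_jE_j$. Apply $T_1/\sqrt{1-\eta a_j}$ to an orthonormal basis of the range of $E_j$. The resulting vectors have unit norm.
- **Group $U_l$.** The compression of $Z_2$ to the range of $U_l$ has mean eigenvalue $b_l$. Choose a basis in which its diagonal is constant, for example the Fourier transform of an eigenbasis. Apply $T_2/\sqrt{1-\eta b_l}$.
- **Groups $Y_j$.** The matrix $G_vFG_v$ is $W_v$ times a projection of rank $\theta L$. Thus $\sum_vG_vYG_v$ has eigenvalues $y_j$, each listed $\theta L$ times. Choose an eigenbasis whose vectors lie in the ranges of the $G_v$. Assign a basis vector $f$ with eigenvalue $y_j$ to group $Y_j$, using the unit vector $Y^{1/2}f/\sqrt{y_j}$. The power-weighted outer products of these sequences sum to $\eta Y$.

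The antenna blocks of $\Sigma$ are now

$$
\begin{aligned}
\Sigma_{11}&=I+\eta^2T_2(D+F)^2T_2,\\
\Sigma_{22}&=I+\eta^2T_1(D^2+D'^2)T_1,\\
\Sigma_{21}&=\eta\big[T_1(D+\mathrm iD')T_1-T_2(D+F)T_2+F-\mathrm iD'\big].
\end{aligned}
$$

The bracket vanishes if $T_1,T_2$ are replaced by $I$. We have $\|T_i-I\|\le6r\eta$, $\|D\|\le2r$, $\|D'\|\le3r$, and $\|F\|=r$. Hence $\|\Sigma-I\|\le110r^2\eta^2$.

Since $g(u)\le u^2$ for $|u|\le1/2$, the loss in (18) is at most $24200r^4\eta^4<\eta^3$.

### C. Proof of (B)

*Step 1: Four exact equations.* Fix $\delta$. Let $\eta\to0$, and choose sequences whose loss in (18) is at most $2\eta^3$. Since $g(u)\ge\frac14\min(u^2,|u|)$,

$$
L^{-1}\mathrm{Tr}|\Sigma-I|=O(\eta^{3/2}).
$$

Now write $E_j,U_l,Y_j$ for the matrices $X_p$ of the corresponding groups. Let $F$ be $r$ times the matrix of group $F$, and define $G_v,D,D'$ by (19). The two diagonal blocks, together with the Hermitian and anti-Hermitian parts of $\Sigma_{21}/\eta$, give

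$$
\sum_jE_j=1,\qquad \sum_lU_l=1,\qquad
D+F=\sum_l\lambda_lU_l,\qquad D'+\delta F=\sum_jy_jY_j,
\tag{20}
$$

with errors tending to zero in normalized trace norm.

These relations bound each group matrix $X$ by $X\preceq BI+Z$, where $B$ depends only on $r$ and $\mathrm{tr}|Z|\to0$. Testing on the spectral projection of $X$ above $B$ gives $\mathrm{tr}(X-\min(X,B))\le\mathrm{tr}|Z|$. We may therefore make all matrices uniformly bounded without increasing their ranks.

Pass to their tracial ultraproduct, a finite von Neumann algebra with faithful normalized trace $\tau$. Write $\|A\|_2^2=\tau(A^*A)$. In this algebra (20) holds exactly. By (3), each group operator has trace equal to its load, and its support has trace at most that load.

In particular, $0\preceq E_j\preceq1$ and $\tau(E_j)=\theta\ge\tau(\operatorname{supp}E_j)$. Thus $E_j$ is a projection. The $E_j$ are mutually orthogonal because they sum to one. The same holds for the $U_l$.

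*Step 2: Each triple gives a resolution of a common projection.* Put $V=F^{1/2}$, $q=\operatorname{supp}F$, and $R_l=(\lambda_l-D)^{-1}$. The third equation in (20) gives

$$
U_l=R_lFU_l.
$$

Hence $VU_l$ has right support $U_l$, so its left support has trace $1/r$. This left support lies below $q$, and $\tau(q)\le1/r$. It therefore equals $q$.

From $VU_l=(VR_lV)VU_l$, we conclude that $VR_lV=q$. Equivalently,

$$
\sum_c\frac{V(\sum_{v\in c}E_{cv})V}{\lambda_l-d_c}=q
\quad\text{for every }l.
$$

The Cauchy matrix $((\lambda_l-d_c)^{-1})$ is invertible. Comparing with (17) shows that

$$
P_{cv}:=w_c^{-1}VE_{cv}V
\quad\text{satisfies}\quad \sum_{v\in c}P_{cv}=q.
$$

Each $P_{cv}$ is a positive contraction whose support has trace at most $\theta$. Their three traces sum to $3\theta$. Thus they are orthogonal projections of trace $\theta$. In particular,

$$
F=rq,\qquad \tau(F)=1,\qquad \|F\|_2=\sqrt r,\qquad \tau(G_vF)=\theta W_v.
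$$

*Step 3: Different triples nearly agree on a shared variable.* Fix $v$. Let $G_>$ and $G_<$ be the sums of the $G_{v'}$ over $v'>v$ and $v'<v$. Let $\mathcal J$ consist of $(c(v),v)$ and all incidences of variables larger than $v$. Let $\Pi$ be the support of $\sum_{j\in\mathcal J}Y_j$. Then

$$
\tau(\Pi)\le\theta|\mathcal J|=\tau(G_>)+\theta.
$$

The fourth equation in (20) gives

$$
\tau(\Pi(D'+\delta F))\ge\theta\sum_{j\in\mathcal J}y_j
=\tau(G_>(D'-v))+v\theta|\mathcal J|+\delta\,\tau((G_>+G_v)F).
$$

Put $\zeta=\tau((1-\Pi)G_>)+\tau(\Pi G_<)\ge0$. Since $D'$ has integer spectrum,

$$
\tau(\Pi D')\le\tau(G_>(D'-v))+v\theta|\mathcal J|-\zeta.
$$

With $T=\Pi-G_>$, these inequalities imply

$$
\zeta\le\delta,\qquad \tau(TF)\ge\theta W_v.
$$

Let $T_v=G_v\Pi G_v$. Since $\|T(1-G_v)\|_2^2=\zeta$, we have $\|T-T_v\|_2\le2\sqrt\delta$. Also, $\|T_v\|_2^2\le\tau(T_v)\le\theta+\delta$. The Cauchy–Schwarz inequality yields

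$$
\|G_vFG_v\|_2\ge\frac{\theta W_v-2\sqrt{r\delta}}{\sqrt{\theta+\delta}}.
$$

On the other hand,

$$
\|G_vFG_v\|_2^2=\|VG_vV\|_2^2
=\theta W_v^2-\frac12\sum_{c,c'\ni v}w_cw_{c'}\|P_{cv}-P_{c'v}\|_2^2.
$$

It follows that $\max_{v,\ c,c'\ni v}\|P_{cv}-P_{c'v}\|_2\to0$ as $\delta\to0$.

*Step 4: Recovering a coloring.* Assign to vertex $x$ the projections $A^x_a$ of its vertex triple. They sum to $q$. For an edge $xy$, the projections representing $(x,a)$ and $(y,a)$ in their edge triple are orthogonal. Step 3 therefore gives $\tau(A^x_aA^y_a)\to0$ as $\delta\to0$.

The corner with unit $q$ and trace $r\tau$ is itself an ultraproduct of matrix algebras. Finite resolutions of its identity lift to resolutions in those matrix algebras [11, Lemma 3.5]. Hence $G$ is approximately colorable. ∎
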